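\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1\ \ }}{\hfill$\Box$\par\medskip}
\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\PP}{{\bf P}}
\newcommand{\Mn}{{\bf M}^n}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
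\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\RE}{Re}

\begin{document}
\title{Partial smoothness at matrices whose fields of values have a prescribed shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewis and Overton showed that, under an eigenvector condition, the $n$-by-$n$ matrices whose field of values is a disk centered at zero form locally a manifold of codimension $2n$, relative to which the numerical radius is partly smooth. We extend their theorem to other convex bodies $K$ with zero in the interior, replacing the radius by the least dilation of $K$ that contains the field of values. For strictly convex $K$ our condition is necessary and sufficient: at a matrix with field of values $K$, partial smoothness relative to the set of all matrices of that shape holds exactly when a linear pencil has rank $n-1$ along a complex curve determined by $K$. The codimension is then $nd-\binom{d-1}{2}$, where $d$ is the degree of the curve. We also determine all convex bodies whose shape the proximal operator produces with positive probability for some $n$. Triangles qualify and other polygons do not. The field of values of a certain three-by-three matrix is produced for every $n\ge3$ except $n=4$.
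\end{abstract}

\section{Introduction: from disks to convex bodies}
The field of values
\[
W(X)=\{u^*Xu : u\in\C^n,\ \|u\|=1\}
\]
of a matrix $X$ in the space $\Mn$ of complex $n$-by-$n$ matrices controls functions of $X$: every polynomial $p$ satisfies $\|p(X)\|_2\le(1+\sqrt2)\max_{W(X)}|p|$ \cite{CP}. A natural design goal is therefore to fit $W(X)$ inside as small a copy as possible of a target region. By a {\em convex body} we mean a compact convex set $K\subset\C$ with zero in its interior, and we measure the fit by the convex function
\[
r_K(X)=\min\{\rho\ge0 : W(X)\subset\rho K\}.
\]
We study $r_K$ around the matrices that fit perfectly, namely those in the sets
\[
\cB_K=\{X\in\Mn : W(X)=K\}\qquad\mbox{and}\qquad \cA_K=\R_+\cB_K .
\]

When $K$ is the unit disk, $r_K$ is the numerical radius and $\cA_K$ is the set of {\em disk matrices}. Lewis and Overton \cite{LO} noticed that minimizers of the numerical radius are frequently disk matrices, and explained this through partial smoothness \cite{Lewis}. Their main result \cite[Theorem 7.4]{LO} concerns a disk matrix $X$ such that, for $|w|=1$, the largest eigenvalue of $w^*X+wX^*$ is simple, with an eigenvector whose entries are linearly independent polynomials in $w$ of degree less than $n$. Around such an $X$ the disk matrices form an analytic manifold of codimension $2n$, relative to which the numerical radius is partly smooth. They also analyzed the case $n=3$ in detail. Han and Lewis \cite{HL} called these matrices {\em strongly certified}, found experimentally that the proximal operator often returns them, and conjectured a converse.

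We show that the phenomenon does not depend on rotational symmetry. It is governed by a plane algebraic curve attached to $K$, which for the disk is a conic. Theorem \ref{main} gives a sufficient condition for partial smoothness, allowing multiple eigenvalues and certain flat boundary pieces, together with the codimension. For every strictly convex $K$, it gives a necessary and sufficient condition for partial smoothness relative to $\cA_K$. The theorem of Lewis and Overton is one direction of this equivalence for one body. Theorem \ref{shapes} then determines, among all convex bodies, the shapes that the proximal operator produces with positive probability for some $n$. The answer depends on parts of the curve far from the boundary of $K$, and for a fixed shape it can depend on the parity of $n$.

The curve goes back to Kippenhahn \cite{Kip}. Helton and Spitkovsky \cite{HS}, building on \cite{HV,Henrion}, used it to decide which sets are fields of values. When $n$ equals its degree, the elements of $\cB_K$ are definite determinantal representations, which Vinnikov \cite{Vin} parametrized for smooth curves; see \cite{KV} for singular ones. For larger $n$ only one factor of the determinant is fixed, and the other moves. We handle this with Kodaira's deformation theorem \cite{Kod}, applied to sections over the projective line as in twistor theory \cite{HKLR}.

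Section \ref{results} states the results and gives examples, and Section \ref{basics} collects elementary facts. Sections \ref{tangent} and \ref{regular} prove the sufficient condition. Sections \ref{crossings} and \ref{strict} prove the converse, and Section \ref{occur} classifies the shapes.

\section{Main results and examples}\label{results}
We regard $\Mn$ as a real Euclidean space of dimension $2n^2$, with $\ip{X}{Y}=\RE\tr(X^*Y)$. As in \cite{Lewis,LO}, a convex function $f$ is {\em partly smooth} at $X$ relative to a set $\cM$ if, around $X$, the set $\cM$ is a $C^2$ manifold on which $f$ is $C^2$ and the subdifferential $\partial f$ is continuous, and the normal space to $\cM$ at $X$ is the subspace parallel to $\partial f(X)$.

Write $\Phi(X)=\frac12(X+X^*)$, and for $\lambda\in\C$ and $y\in\C^2$ put
\[
H_X(y)=y_1\Phi(X)+y_2\Phi(-iX),\qquad L_X(\lambda,y)=\lambda I-H_X(y).
\]
The map $X\mapsto H_X$ identifies $\Mn$ with the Hermitian pencils. We denote by $\nu_X(x)$ the nullity of $L_X$ at a point $x=[\lambda:y]$ of the complex projective plane $\PP^2$. We identify $y\in\R^2$ with $w=y_1+iy_2$, so that $H_X(w)=\Phi(w^*X)$. The largest eigenvalue of this matrix is the support function of $W(X)$. Hence, if
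\[
\Gamma=\big\{w\in\C : \max_{z\in K}\RE(w^*z)=1\big\}
\]
is the boundary of the polar of $K$, then
\begin{equation}\label{max}
r_K(X)=\max_{w\in\Gamma}\lambda_{\max}\big(H_X(w)\big),
\end{equation}
and $X\in\cB_K$ if and only if $\lambda_{\max}(H_X(w))=1$ throughout $\Gamma$.

Suppose $K=W(X)$. Embed $\Gamma$ in $\PP^2$ by $y\mapsto[1:y]$, and let $\cC$ be its Zariski closure. Since $\det L_X$ vanishes on $\Gamma$, and $\Gamma$ has no isolated points, $\cC$ is a curve, each of whose components contains infinitely many points of $\Gamma$. Let $h(\lambda,y)$ be its squarefree defining form and $d=\deg h$. As $h$ divides $\det L_X$, we may take it {\em monic}, meaning that $h(1,0)=1$. It is then {\em hyperbolic}: its roots in $\lambda$ are real for real $y$. The largest root is $1$ for $y\in\Gamma$. The objects $\cC$, $h$ and $d$ depend only on $K$.

\begin{defn}\rm
A convex body $K$ is {\em admissible} if it is the field of values of some matrix, and every real singular point of $\cC$ lies on $\Gamma$ and is ordinary (a $k$-fold point with $k$ distinct tangents). In that case, summing over the real singular points, we put
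\[
\delta=\sum\binom k2,\qquad \gamma=\binom{d-1}2-\delta .
\]
A {\em cofactor} is a monic hyperbolic form $q$, possibly the constant $1$, that vanishes at no real point of $\cC$ and whose roots are less than $1$ for $y\in\Gamma$. A matrix $X\in\cB_K$ is {\em semiregular of multiplicity} $m\ge1$ if $K$ is admissible and $\det L_X=h^mq$ for a cofactor $q$. It is {\em regular} if, in addition, $\nu_X(x)=m$ at every nonreal point $x\in\cC$.
\end{defn}

By compactness, a monic hyperbolic form close to a cofactor of the same degree is again a cofactor. We state the main result for $\cB_K$; scaling extends it to all nonzero elements of $\cA_K$.

\begin{thm}[Partial smoothness at a prescribed field of values]\label{main}
Let $K$ be a convex body and $X\in\cB_K\subset\Mn$.
\begin{enumerate}
\item[{\rm(i)}] If $X$ is regular of multiplicity $m$, then $r_K$ is partly smooth at $X$ relative to an analytic manifold $\cM\subset\cA_K$ of codimension
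\[
mnd+m^2(1-\gamma)-1,
\]
on which $r_K$ is analytic. If $m=1$, then $\cM$ coincides with $\cA_K$ around $X$.
\item[{\rm(ii)}] If $K$ is strictly convex, then $r_K$ is partly smooth at $X$ relative to $\cA_K$ if and only if $L_X$ has rank $n-1$ at every point of $\cC$. In that case $\cA_K$ is an analytic manifold around $X$ of codimension $nd-\binom{d-1}2$.
\end{enumerate}
\end{thm}

The proximal operator $\prox$ maps $Y\in\Mn$ to the minimizer of $r_K(\cdot)+\frac12\|\cdot-Y\|^2$. We say that $K$ {\em occurs in order} $n$ if the set of $Y\in\Mn$ with $\prox(Y)\in\cA_K\setminus\{0\}$ has positive Lebesgue measure.

\begin{thm}[Shapes that occur at optimality]\label{shapes}
Let $K$ be a convex body.
\begin{enumerate}
\item[{\rm(i)}] $K$ occurs in some order if and only if it is admissible. It then occurs in every order divisible by $d$.
\item[{\rm(ii)}] If $K$ is admissible and strictly convex, then it occurs in order $n$ if and only if $n=md+\deg q$ for some integer $m\ge1$ and cofactor $q$. In particular, it occurs in every order $n>(d-1)^2$, and, if $d$ is odd, in no even order $n<2d$.
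\end{enumerate}
\end{thm}

\subsection*{The disk}
Here $h=\lambda^2-y_1^2-y_2^2$, so $d=2$, $\gamma=0$, and the codimension in Theorem \ref{main}(ii) is $2n$. The next result shows that this theorem contains \cite[Theorem 7.4]{LO}.

\begin{prop}
A matrix $X$ whose field of values is the unit disk is strongly certified if and only if $L_X$ has rank $n-1$ throughout $\cC$.
\end{prop}

\begin{pf}
We can parametrize $\cC$ by $w\in\C\cup\{\infty\}$ so that $L_X$ is proportional to $N(w)=wI-\frac12(X+w^2X^*)$. Under either condition, $N(w)$ has nullity one for $|w|=1$. Let $p(w)$ be a polynomial null vector with no zeros, and let $e$ be its degree. Then $\tilde p(w)=w^ep(1/\bar w)^*$ is a left null vector of degree $e$ with no zeros. So $\adj N=c\,p\,\tilde p$ for a nonzero polynomial $c$, and $\deg c+2e\le2n-2$. The rank condition says that $\adj N$ has no zeros and has degree $2n-2$, which is equivalent to $e=n-1$.

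Let $U$ be the span of the coefficients of $p$, so $\dim_\C U\le e+1$. For $|w|=1$ the matrix $w^{-1}N(w)$ is positive semidefinite, so its compression to $U$ also has nullity one. The degree bound for this compression gives $e\le\dim_\C U-1$. Thus $e=n-1$ if and only if $U=\C^n$, which is strong certification.
\end{pf}

As a by-product, the converse conjectured in \cite{HL} holds when the manifold is required to contain all nearby disk matrices. Theorem \ref{main}(i) with $m\ge2$ shows that this requirement is needed.

\subsection*{Typical fields of values}
Hermitian matrices with a repeated eigenvalue have codimension three. So for almost every matrix $A$, all eigenvalues of $H_A(w)$ are simple for all $w\ne0$. If zero is interior to $K=W(A)$, then $K$ is strictly convex and $\cC$ has no real singular points, so both parts of both theorems apply. For example, take
\[
A=\begin{bmatrix}0&2&0\\0&0&2\\4&0&0\end{bmatrix},\qquad
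\det L_A=\lambda^3-6|w|^2\lambda-4\RE(w^3).
\]
For $|w|=1$ the discriminant is at least $432$. The three ordered roots are invariant under rotation of $w$ by $2\pi/3$ and none vanishes identically, so none is linear. Hence $d=3$. By Theorem \ref{shapes}, this shape occurs in orders $3,5,6,7,\ldots$ but not in order $4$. The bound $(d-1)^2$ is therefore sharp for $d=3$, as it is for $d=2$.

\subsection*{Polygons}
If $K$ is a polygon with $d$ vertices, then $\cC$ consists of the $d$ lines through the edges of $\Gamma$. Lines through nonadjacent edges meet at a real projective point off $\Gamma$. So a polygon with four or more vertices occurs in no order. A triangle is admissible, with $\gamma=-2$. For $n=3$ the set $\cA_K\setminus\{0\}$ consists of the positive multiples of the normal matrices with eigenvalues at the vertices, and its codimension is indeed $9-\gamma=11$.

\section{Subgradients and eigenvalue branches}\label{basics}
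Fix $X\in\cB_K$. Since $\ip{wuu^*}{Y}=u^*H_Y(w)u$, equation (\ref{max}) expresses $r_K$ as the maximum of a compact family of linear functions. Just as in \cite[Section 5]{LO}, it follows that $\partial r_K(X)=\conv\Delta(X)$, where
\[
\Delta(X)=\{wuu^* : w\in\Gamma,\ \|u\|=1,\ H_X(w)u=u\}.
\]
Put $T_X=\Delta(X)^\perp$. Thus $Y\in T_X$ when, for each $w\in\Gamma$, the compression of $H_Y(w)$ to $\ker L_X(1,w)$ is zero. Every subgradient has inner product $1$ with $X$. Hence the subspace parallel to $\partial r_K(X)$ is $(T_X+\R X)^\perp$, and
\begin{equation}\label{dimsub}
\dim\partial r_K(X)=2n^2-\dim T_X-1 .
\end{equation}
Each element of $\Delta(X)$, viewed as a linear function, is maximized over $\cB_K$ at $X$. Therefore
\begin{equation}\label{inside}
\mbox{a $C^1$ manifold in $\cB_K$ through $X$ has tangent space there inside $T_X$.}
\end{equation}

Given a basis $y^0,y^1$ of $\R^2$, write $H(t)=H_X(y^0+ty^1)$. By Rellich's theorem \cite[Section II.6]{Kato}, for complex $t$ near zero,
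\[
H(t)=\sum_j\lambda_j(t)P_j(t).
\]
Here the {\em branches} $\lambda_j$ are distinct holomorphic functions, real for real $t$, and the $P_j$ are holomorphic complementary projections, Hermitian for real $t$. We call a branch {\em active} if it is identically a root of $h$. There are $d$ active branches, and the rank of an active $P_j$ is the least value of $\nu_X$ on the component of $\cC$ containing the branch. We use the following facts without further comment.
\begin{itemize}
\item A point $x=[\lambda:y]\in\cC$ is real if and only if $[y]\in\PP^1$ is real. In that case $\nu_X(x)$ is the multiplicity of $\lambda$ as a root of $\det L_X(\cdot,y)$.
\item A real point of $\cC$ is $k$-fold when exactly $k$ active branches pass through it, and is ordinary when their slopes are distinct.
\item For real $y$, the point $[\lambda:y]=[-\lambda:-y]$ lies on $\Gamma$ if and only if $\lambda$ is the largest or the smallest eigenvalue of $H_X(y)$.
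\item If $K$ is strictly convex, then its support function is differentiable away from zero, so all branches through a point of $\Gamma$ have the same slope.
\end{itemize}

\section{Tangent directions}\label{tangent}
In this section $X$ is semiregular of multiplicity $m$, and $H=H_X$. We realize $T_X$ through the sections of a vector bundle on $\PP^1$. Let $\Sigma\subset\PP^1$ be the finite set of points $[y]$ lying under real singular points of $\cC$.

Let $f$ be the squarefree part of $\det L_X$. Call $[y]$ {\em generic} if the roots of $f(\cdot,y)$ are simple; this excludes finitely many points. The identity $f(H(y),y)=0$ holds for real $y$, and hence for all $y$. So $H(y)$ is diagonalizable at generic points, with spectral projections that are rational functions of the point $[\lambda:y]$.

Local sections of the bundle $\Mn(1)=\Mn\otimes\cO(1)$ are holomorphic matrix functions $M(y)$, homogeneous of degree one. Its global sections are the complex pencils. Let $\cT$ be the sheaf of local sections satisfying
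\begin{equation}\label{star}
M(y)\ker L_X(x)\subset\operatorname{range}L_X(x)
\end{equation}
at all points $x=[\lambda:y]\in\cC$ with $[y]$ generic or real. It is preserved by the conjugation $M^\sharp(y)=M(\bar y)^*$.

Near a real or generic point, in a local coordinate $t$, number the active branches $1,\ldots,d$ and put $P_0=I-P_1-\cdots-P_d$. By semiregularity, no active branch meets an inactive one there, and active branches meet only with distinct slopes. So $M$ belongs to $\cT$ exactly when $P_jMP_j=0$ and $P_iMP_j$ is divisible by $\lambda_i-\lambda_j$, for distinct $i,j\in\{1,\ldots,d\}$. Solving for the off-diagonal blocks, we see that this is equivalent to
\begin{equation}\label{local}
M=[S,H]+P_0RP_0\quad\mbox{for some holomorphic $S$ and $R$.}
\end{equation}

\begin{lem}\label{sections}
The sheaf $\cT$ is locally free of rank $n^2-m^2d$, and is a subbundle of $\Mn(1)$ away from $\Sigma$. Its global sections are the pencils $H_Y+iH_{Y'}$ with $Y,Y'\in T_X$.
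\end{lem}

\begin{pf}
Near real or generic points, the first claim follows from the block description. At a generic point, the fiber is the range of the linear map $(S,R)\mapsto[S,H(y)]+h(H(y),y)R$, which is polynomial in $y$. These fibers therefore extend to a subbundle across each remaining point, and $\cT$ is locally its sheaf of sections.

A Hermitian section $H_Y$ clearly has $Y\in T_X$. Conversely, let $Y\in T_X$, and let $P$ denote the spectral projection at a point of $\cC$. On each component, the rational function $PH_YP$ vanishes at infinitely many points of $\Gamma$, and so vanishes identically. This gives (\ref{star}) over generic points, and by continuity at real nonsingular points. The real singular points lie on $\Gamma$, where (\ref{star}) holds by the definition of $T_X$. Invariance under $\sharp$ completes the proof.
\end{pf}

The next result is used in both directions of Theorem \ref{main}.

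\begin{prop}[Positivity]\label{positive}
The sheaf $\cT$ is generated by its global sections, and $H^1(\PP^1,\cT)=0$.
\end{prop}

\begin{pf}
By the Birkhoff--Grothendieck theorem, $\cT$ is a direct sum of line bundles $\cO(k)$, and we must show that each $k\ge0$. It suffices to prove that every homomorphism $\phi\colon\cT\to\cO(-1)$ is zero. Taking real and imaginary parts, we may assume that $\phi$ commutes with $\sharp$.

For constant $S$, the pencil $[S,H]$ is a global section of $\cT$. Since $\cO(-1)$ has no nonzero global section, $\phi([S,H])=0$. By (\ref{local}), at each generic point we can therefore write
\[
\phi(M)(y)=\tr\big(Z(y)M(y)\big)
\]
for a unique matrix $Z(y)$ that commutes with $H(y)$ and satisfies $Z=P_0ZP_0$. The function $Z$ is holomorphic, homogeneous of degree $-2$, and, by uniqueness, Hermitian for real $y$.

We claim that $\tr Z^2$ is bounded near each nongeneric point. Near a real point, $\tr(ZR)=\phi(P_0RP_0)$ extends holomorphically for every constant $R$, so $Z$ is bounded. Near a nonreal point, $\cT$ is a subbundle, so $\phi$ extends to a map $M\mapsto\tr(\tilde ZM)$ with $\tilde Z$ holomorphic. This map annihilates each $[S,H]$, so $\tilde Z$ commutes with $H$. At generic points, $\tilde Z$ then commutes with $P_0$, and $Z=\tilde ZP_0$. The nonzero eigenvalues of $Z$ are thus eigenvalues of $\tilde Z$, and the claim follows.

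So $\tr Z^2$ extends to a global section of $\cO(-4)$, and must vanish. At real generic points $Z$ is Hermitian, and hence zero. By the identity theorem, $\phi=0$.
\end{pf}

\section{Regular matrices}\label{regular}
Now let $X$ be regular of multiplicity $m$. To integrate the directions in $T_X$ we use a case of Kodaira's theorem \cite{Kod}.

\begin{thm}[Kodaira]\label{kodaira}
Consider a holomorphic submersion $\cV\to\PP^1$ and a holomorphic section, along which the vertical tangent bundle $N$ satisfies $H^1(\PP^1,N)=0$. Then the section is the central member of a holomorphic family of sections, parametrized by a ball in $H^0(\PP^1,N)$, whose derivative at the center is the identity.
\end{thm}

\begin{lem}\label{total}
There exist a holomorphic submersion $\cV\to\PP^1$ and a holomorphic map $\cV\to\Mn(1)$ over $\PP^1$ with the following properties.
\begin{enumerate}
\item[{\rm(a)}] The pencil $H_X$ lifts to a section of $\cV$, along which the map identifies the sheaf of vertical vector fields with $\cT$.
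\item[{\rm(b)}] If a pencil $M$ lifts to a section of $\cV$, then $\lambda I-M(y)$ has nullity $\nu_X(x)$ at every point $x=[\lambda:y]\in\cC$.
\end{enumerate}
\end{lem}

\begin{pf}
Use a local affine coordinate $t$ on $\PP^1$, and write $h_t(\lambda)$ for $h$. Over $\PP^1\setminus\Sigma$, let $\cV$ consist of the pairs $(t,B)$, with $B\in\Mn$, such that $\lambda I-B$ has nullity $m$ at each root of $h_t$, and $h_t$ divides all its minors of order $n-m+1$. This set contains the graph of $H_X$, because those minors of $L_X$ vanish on $\cC$ and $h$ is squarefree.

Near a given pair, choose constant invertible matrices $U$ and $V$ such that in
\[
U(\lambda I-B)V=\begin{bmatrix}a&b\\c&e\end{bmatrix}
\]
the block $a$, of order $n-m$, is invertible at each root of $h_t$. Then $a$ is invertible over the ring $\C[\lambda]/(h_t)$, and $\cV$ is defined locally by the vanishing of $e-ca^{-1}b$ over this ring. Taking coefficients of $1,\lambda,\ldots,\lambda^{d-1}$ gives $m^2d$ holomorphic equations. Their derivative with respect to $B$ is $M\mapsto-FME$, where
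\[
F=\begin{bmatrix}-ca^{-1}&I\end{bmatrix}U,\qquad E=V\begin{bmatrix}-a^{-1}b\\I\end{bmatrix}.
\]
The range contains every constant $m$-by-$m$ matrix, because of the identity blocks. At points of $\cV$ we have $FB=\lambda F$, so the range is also closed under multiplication by $\lambda$. The derivative is therefore onto, and this part of $\cV$ is a manifold submersing onto its image in $\PP^1$. The vertical tangent bundle along $H_X$ agrees with $\cT$ at generic points. Both are subbundles, so they agree throughout $\PP^1\setminus\Sigma$.

Over a small disk $D$ centered at a point of $\Sigma$, consider instead the tuples $(t,B,Q_1,\ldots,Q_d)$ such that the $Q_j$ are idempotents of rank $m$ with
\[
Q_iQ_j=0\quad(i\ne j),\qquad BQ_j=Q_jB=\lambda_j(t)Q_j,
\]
and no $\lambda_j(t)$ is an eigenvalue of $B$ on the range of $Q_0=I-\sum_{j\ge1}Q_j$. The tuples $(Q_j)$ form a single similarity orbit, and $Q_0BQ_0$ is subject only to an open condition. So we obtain a manifold submersing onto $D$. Off the center of $D$, the $Q_j$ are spectral projections of $B$, and forgetting them identifies this manifold with an open subset of the previous one. Gluing along this identification defines $\cV$. It is Hausdorff, since each fiber lies within one piece.

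The pencil $H_X$ lifts by $Q_j=P_j$. A vertical vector field along this lift consists of variations $[S,P_j]$ of the idempotents and a variation $P_0RP_0$ of the free block. Its image in $\Mn(1)$ is $[S,H_X]+P_0RP_0$, and determines it, since it does so off the center. Now (\ref{local}) gives (a). Property (b) holds by construction, since $\nu_X$ equals $km$ at a real $k$-fold point and $m$ at nonreal points.
\end{pf}

\begin{prop}\label{manifold}
There is an analytic manifold $\cS\subset\cB_K$ through $X$, with tangent space $T_X$ there, such that $\nu_{X'}=\nu_X$ on $\cC$ for all $X'\in\cS$. If $m=1$, then $\cS$ coincides with $\cB_K$ around $X$.
\end{prop}

\begin{pf}
Let $\cZ$ be the set of complex pencils $M$ such that $\lambda I-M(y)$ has nullity at least $\nu_X(x)$ at each $x=[\lambda:y]\in\cC$. By Proposition \ref{positive}, Theorem \ref{kodaira} and Lemma \ref{total}, $\cZ$ contains a complex manifold through $H_X$, with tangent space $H^0(\PP^1,\cT)$, on which all these inequalities are equalities.

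For a single $x$, the inequality is equivalent near $H_X$ to the vanishing of a Schur complement. The kernel of the derivative of this complement at $H_X$ is given by (\ref{star}). Letting $[y]$ range over the generic and real points, we can select finitely many entries of these complements whose derivatives are independent and have common kernel $H^0(\PP^1,\cT)$. So $\cZ$ is also locally contained in a manifold of the same dimension, and the two manifolds coincide with $\cZ$ around $H_X$.

The conjugation $\sharp$ preserves $\cZ$. Its fixed points near $H_X$ thus form a real-analytic manifold $\{H_{X'}:X'\in\cS\}$, and $\cS$ has tangent space $T_X$ by Lemma \ref{sections}. For $X'\in\cS$, the form $h^m$ divides $\det L_{X'}$. If $X'$ is near $X$, the quotient is close to a cofactor, and so is one. Hence $X'\in\cB_K$.

If $m=1$, then any $X'\in\cB_K$ has $H_{X'}\in\cZ$. Indeed $h$ divides $\det L_{X'}$, so $\nu_{X'}\ge1$ on $\cC$, and $\nu_{X'}\ge k$ at real $k$-fold points.
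\end{pf}

\begin{prop}\label{count}
The subspace $T_X$ has codimension $mnd+m^2(1-\gamma)$.
\end{prop}

\begin{pf}
Write $\chi$ for the Euler characteristic of a coherent sheaf. By Lemma \ref{sections} and Proposition \ref{positive}, the codimension equals $\chi(\Mn(1)/\cT)$.

Let $\tilde\cC$ be the reduced curve obtained by normalizing $\cC$ at its real singular points only, and let $\pi\colon\tilde\cC\to\PP^1$ be the finite map $x\mapsto[y]$. We have $\chi(\cO_{\tilde\cC})=1-\gamma$. On $\tilde\cC$, consider the map $L_X\colon\cO^n\to\cO(1)^n$. It has constant nullity $m$ away from the real singular points. Along the $j$th branch through a real $k$-fold point it equals $\sum_i(\lambda_j-\lambda_i)P_i$. So its kernel $\cE$ is locally free of rank $m$, and its cokernel has torsion of length $(k-1)m$ on each such branch, with a locally free quotient $\cF$ of rank $m$. The total length of the torsion is $2m\delta$, whence
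\[
\deg\cF-\deg\cE=nd-2m\delta .
\]

Restricting to $\cE$ and projecting to $\cF$ defines a map $\Mn(1)\to\pi_*\Hom(\cE,\cF)$. Away from $\Sigma$, this is the surjection $M\mapsto FME$ in the proof of Lemma \ref{total}, with kernel $\cT$. Near $\Sigma$, it is the surjection $M\mapsto(P_jMP_j)_{j=1}^d$. There $\cT$ is cut out of the kernel by the vanishing of $k(k-1)$ blocks $P_iMP_j$ at each real $k$-fold point, which imposes $2m^2\delta$ conditions in all. The Riemann--Roch theorem now gives
\[
\chi(\Mn(1)/\cT)=m(nd-2m\delta)+m^2(1-\gamma)+2m^2\delta ,
\]
which is the stated number.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}(i)]
Take $\cS$ from Proposition \ref{manifold}, shrinking it if necessary, and put $\cM=\{\rho X':\rho>0,\ X'\in\cS\}$. The map $(\rho,X')\mapsto\rho X'$ is an immersion because $X\notin T_X$. Its inverse is continuous because $r_K(\rho X')=\rho$. So $\cM$ is an analytic manifold on which $r_K$ is analytic. Its normal space at $X$ is $(T_X+\R X)^\perp$, the subspace parallel to $\partial r_K(X)$, and Proposition \ref{count} gives its codimension.

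For each $w\in\Gamma$, the kernel of $L_{X'}(1,w)$ has constant dimension on $\cS$, and so varies continuously. Hence $\partial r_K=\conv\Delta$ is inner semicontinuous on $\cS$. It is always outer semicontinuous, and constant along open rays, so it is continuous on $\cM$. The claim for $m=1$ follows from Proposition \ref{manifold} by scaling.
\end{pf}

\section{Eigenvalue crossings}\label{crossings}
We turn to necessary conditions. In this section $K$ is any convex body that is a field of values. Given $X\in\cS\subset\cB_K$, we say that {\em multiplicities persist} at $X$ along $\cS$ if, for each $w\in\Gamma$ and each neighborhood $U$ of $w$ in $\Gamma$, every $X'\in\cS$ close enough to $X$ has $\nu_{X'}\ge\nu_X(w)$ somewhere in $U$.

\begin{prop}[A second-order obstruction]\label{obstruction}
Let $\cS\subset\cB_K$ be a $C^2$ manifold around $X$, with tangent space $T_X$ there, and suppose that multiplicities persist at $X$ along $\cS$. If an active branch of $X$ meets any other branch at a real point, then that point lies on $\Gamma$ and the two slopes differ. In particular, $K$ is admissible.
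\end{prop}

\begin{pf}
We first show that, for $X'\in\cS$ near $X$, the least value of $\nu_{X'}$ on a component of $\cC$ is at least the least value $\ell$ of $\nu_X$ there. Apply persistence at $nd+1$ points of $\Gamma$ lying on this component alone. Each minor of $L_{X'}$ of order $n-\ell+1$ then has more than $nd$ zeros on the component, and so vanishes on it by B\'ezout's theorem.

Now use the notation of Section \ref{basics}. Suppose that $\lambda_1$ is active, that $\lambda_1-\lambda_2$ has a zero of order $\kappa\ge1$ at $t=0$, and that the conclusion fails. There are two cases.
\begin{enumerate}
\item[(a)] The point is not on $\Gamma$. Put $p=\kappa$.
\item[(b)] The point is on $\Gamma$ and $\kappa\ge2$. Put $p=\kappa-1$, and take $y^0\in\Gamma$ and $\lambda_1(0)=1$.
\end{enumerate}
Choose a constant matrix $E$ with $P_1(0)EP_2(0)\ne0$, and let
\[
S(t)=t^{-p}(P_1EP_2-P_2E^*P_1)=S_-(t)+S_+(t),
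\]
where $S_-$ is the principal part at zero. All Laurent coefficients of $S$ are skew-Hermitian. The function
\[
[H,S]=t^{-p}(\lambda_1-\lambda_2)(P_1EP_2+P_2E^*P_1)
\]
is holomorphic at zero, and hence so is $[H,S_-]$. The latter is a Laurent polynomial with no positive powers, so it is a constant Hermitian matrix $M$. Define $Y$ by $H_Y(y^0)=M$ and $H_Y(y^1)=0$.

We claim that $Y\in T_X$. For all real $t\ne0$, the matrix $H_Y(y^0+ty^1)=M$ is a commutator with $H(t)$, so its compression to each eigenspace of $H(t)$ is zero. At $t=0$, it differs from such a commutator by $[H,S](0)$. In case (b) this term is zero. In case (a) it is supported on an eigenspace whose eigenvalue is neither the largest nor the smallest. The claim follows.

So there is a path $X_\epsilon=X+\epsilon Y+\epsilon^2Y'+o(\epsilon^2)$ in $\cS$. Let $H_\epsilon(t)$ and $M'(t)$ be the values of $H_{X_\epsilon}$ and $H_{Y'}$ at $y^0+ty^1$. Fix a small real $t\ne0$. By the first paragraph, $\lambda_1(t)$ remains an eigenvalue of $H_\epsilon(t)$, of multiplicity at least $\operatorname{rank}P_1$. The Schur complement of $\lambda_1(t)I-H_\epsilon(t)$ on the range of $P_1(t)$ therefore vanishes for small $\epsilon$. Its $\epsilon^2$ term gives
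\begin{equation}\label{second}
P_1M'P_1+\sum_{j\ne1}\sigma_j=0,
\end{equation}
where the sum is over all other branches and
\[
\sigma_j=\frac{P_1MP_jMP_1}{\lambda_1-\lambda_j}=(\lambda_1-\lambda_j)(P_1S_-P_j)(P_1S_-P_j)^*.
\]
For $j\ne1,2$, the matrix $P_1S_-P_j=-P_1S_+P_j$ is bounded, so $\sigma_j=O(|\lambda_1-\lambda_j|)$ as $t\to0$. On the other hand, $\|\sigma_2\|$ has exact order $|t|^{\kappa-2p}$. In case (a) this is unbounded, contradicting (\ref{second}).

In case (b), let $J$ index the branches with $\lambda_j(0)=1$, and put $\Pi=\sum_{j\in J}P_j$. By persistence, there are real numbers $t_\epsilon\to0$ such that all the eigenvalues of $H_\epsilon(t_\epsilon)$ near $1$ coincide. One of them is $\lambda_1(t_\epsilon)$. So the Schur complement of $\lambda_1(t)I-H_\epsilon(t)$ on the range of $\Pi(t)$ vanishes at $t=t_\epsilon$. Since $P_1MP_1=0$ identically, the block of this complement on the range of $P_1$ is
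\[
-\epsilon^2\Big(P_1M'P_1+\sum_{j\notin J}\sigma_j\Big)+o(\epsilon^2),
\]
uniformly for small $t$. The expression in parentheses is continuous, and therefore vanishes at $t=0$. For $j\in J\setminus\{1,2\}$ we have $\sigma_j\to0$, so (\ref{second}) forces $\sigma_2\to0$. This is impossible, because $\kappa-2p=2-\kappa\le0$.
\end{pf}

\begin{cor}\label{semi}
If in addition $K$ is strictly convex, then $\cC$ has no real singular point and $X$ is semiregular.
\end{cor}

\begin{pf}
Branches cannot meet on $\Gamma$ with different slopes, so no active branch meets another branch at a real point. Thus $\cC$ has no real singular point. Its components then meet the connected set $\Gamma$ in disjoint nonempty closed sets, so $h$ is irreducible. Write $\det L_X=h^mq$ with $q$ prime to $h$. The branches of $q$ are inactive, so $q$ is a cofactor.
\end{pf}

\section{The strictly convex case}\label{strict}
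From here on we use standard properties of semi-algebraic sets \cite{BCR}. When $K$ is a field of values, $\Gamma$, $\cB_K$ and the graph of $\Delta$ are all semi-algebraic.

\begin{lem}\label{persist}
If $K$ is strictly convex and the restriction of $\partial r_K$ to $\cB_K$ is continuous at $X$, then multiplicities persist at $X$ along $\cB_K$.
\end{lem}

\begin{pf}
First, $\Gamma$ contains no segment. Otherwise $K$ has a corner $z$. Corners of fields of values are reducing eigenvalues \cite[Section 1.6]{HJ}, so $X$ is unitarily similar to $zI\oplus X_1$ with $z\notin W(X_1)$. The boundary of $K=\conv(\{z\}\cup W(X_1))$ then contains a segment, a contradiction.

Next, suppose $X_k\to X$ in $\cB_K$, and let $G=wuu^*\in\Delta(X)$. By continuity and Carath\'eodory's theorem, along any subsequence $G$ is a convex combination, with positive weights, of cluster points $w_iu_iu_i^*$ of the sets $\Delta(X_k)$. Taking traces shows that each $w_i=w$, since $w$ is an extreme point of $\conv\Gamma$. Then each $u_iu_i^*=uu^*$. Hence the distance from $G$ to $\Delta(X_k)$ tends to zero.

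Suppose persistence fails for a point $w$ and an open arc $U$ around it, and put $\mu=\nu_X(w)\ge2$. Curve selection gives a semi-algebraic path $X_s\in\cB_K$, for $0<s<1$, tending to $X$ as $s\to0$, with $\nu_{X_s}<\mu$ on $U$. The semi-algebraic set
\[
\{(s,G) : 0<s<1,\ G\in\Delta(X_s),\ \tr G\in U\}
\]
has dimension at most $2+2(\mu-2)=2\mu-2$. By the previous paragraph, its frontier contains $(0,wuu^*)$ for every unit vector $u\in\ker L_X(1,w)$, and these points form a set of dimension $2\mu-2$. But the frontier of a nonempty semi-algebraic set has strictly smaller dimension than the set.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}(ii)]
If $L_X$ has rank $n-1$ on $\cC$, then every real point of $\cC$ gives a simple root of $\det L_X$. So $K$ is admissible with $\delta=0$, the matrix $X$ is regular of multiplicity one, and part (i) applies.

Conversely, assume partial smoothness relative to $\cA_K$. The radial derivative of $r_K$ is nonzero, so its level set $\cB_K$ in $\cA_K$ is a $C^2$ manifold around $X$. By (\ref{dimsub}), its dimension is $\dim T_X$. For nearby $X'\in\cB_K$, continuity of the subdifferential gives $\dim T_{X'}\le\dim T_X$. With (\ref{inside}), this shows that
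\begin{equation}\label{all}
\mbox{the tangent space to $\cB_K$ at each $X'$ near $X$ is $T_{X'}$.}
\end{equation}
By Lemma \ref{persist} and Corollary \ref{semi}, $X$ is semiregular of some multiplicity $m$, and $\delta=0$.

We next show that $m=1$. Take $wuu^*\in\Delta(X)$, and for $0\le s<1$ put $D_s=I-suu^*$ and $X_s=D_sXD_s$. For $v\in\Gamma$ we have
\[
I-H_{X_s}(v)=D_s\big((I-H_X(v))+(D_s^{-2}-I)\big)D_s .
\]
The term $D_s^{-2}-I$ is positive semidefinite of rank at most one. If $m\ge2$, the left-hand side is therefore positive semidefinite and singular, so $X_s\in\cB_K$. But $\ip{wuu^*}{X_s}=(1-s)^2$, so the initial velocity of this path is not in $T_X$, contradicting (\ref{all}). Hence $m=1$, and all nearby $X'\in\cB_K$ are also semiregular of multiplicity one.

Suppose that $X$ is not regular, so that $\adj L_X$ vanishes at some $x\in\cC$. Consider the linear map
\[
Y\mapsto\tr\big((\adj L_X)H_Y\big)
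\]
into the space of real forms of degree $n$ modulo $h$. This space has dimension $\binom{n+2}2-\binom{n-d+2}2=nd+1-\gamma$. On $\Gamma$, the adjugate is a positive multiple of the projection onto $\ker L_X$, so the kernel of the map is $T_X$. Every form in the range vanishes at $x$, so $T_X$ has codimension less than $nd+1-\gamma$. By (\ref{all}) and Proposition \ref{count}, no $X'\in\cB_K$ near $X$ is regular.

For each such $X'$ there is thus a nonreal number $\tau(X')$ such that the pair $\big(\tau(X'),H_{X'}(1,\tau(X'))\big)$ lies in the complex algebraic set
\[
\cW=\{(t,B) : h(\lambda,1,t)\mbox{ divides }\det(\lambda I-B),\ B\mbox{ is derogatory}\}.
\]
For fixed $t$, the possible characteristic polynomials form a space of complex dimension $n-d$. Each belongs to finitely many similarity classes. A derogatory class has dimension at most $n^2-n-2$, because the centralizer has dimension at least $n+2$. So $\dim_\C\cW\le n^2-d-1$.

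Partition $\cW$ into finitely many smooth locally closed subvarieties, and choose the function $\tau$ to be semi-algebraic. On some nonempty open subset of $\cB_K$ where (\ref{all}) holds, $\tau$ is $C^1$ and the pair stays in one of these subvarieties. Differentiating at a point $X'$ of this subset, we find that the vectors
\[
\big(D\tau(Y),\ H_Y(1,\tau)+D\tau(Y)H_{X'}(0,1)\big)\qquad(Y\in T_{X'})
\]
lie in a complex subspace of dimension less than $n^2-d$. The same is then true of their images $H_Y(1,\tau)$ under the linear map $(t,B)\mapsto B-tH_{X'}(0,1)$. However, by Lemma \ref{sections} and Proposition \ref{positive} applied to $X'$, these images span a fiber of a subbundle of rank $n^2-d$. This contradiction shows that $X$ is regular, and so $L_X$ has rank $n-1$ on $\cC$.
\end{pf}

\section{The shapes that occur}\label{occur}
It remains to construct regular matrices. We start from the Helton--Vinnikov theorem \cite{HV}, in the form given in \cite{LPR}: every monic hyperbolic form of degree $n$ in three variables equals $\det L_X$ for some $X\in\Mn$. We then correct the nullities at nonreal points by conjugating with Blaschke--Potapov factors. This is the dressing transformation of integrable systems; see for example \cite{Uhl}.

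\begin{prop}[Existence of regular matrices]\label{exist}
Let $K$ be admissible, let $q$ be a cofactor, and let $m\ge1$. Then there is a regular matrix of multiplicity $m$ and order $md+\deg q$.
\end{prop}

\begin{pf}
We may assume that $q$ is squarefree: if $\deg q>0$, write $q=\det L_B$ and perturb $B$ so that $\Phi(B)$ has distinct eigenvalues. Since $q$ has no zero on $\Gamma$, the product $hq$ is then squarefree. Choose $X$ with $\det L_X=h^mq$. Any such matrix lies in $\cB_K$ and is semiregular.

Put $H(t)=H_X(1,t)$. Let $R(t)$ be the direct sum of the companion matrices, with respect to $\lambda$ and at $y=(1,t)$, of $hq$ and of $m-1$ copies of $h$. For every $t$, each root of $h$ is an eigenvalue of $R(t)$ of geometric multiplicity exactly $m$. The matrices $H$ and $R$ have the same characteristic polynomial, and both are annihilated by $hq$, so they are similar over $\C(t)$. Thus $HG=GR$ for a polynomial matrix $G$ with $\det G\not\equiv0$.

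Suppose $\det G(\alpha)=0$ with $\operatorname{Im}\alpha>0$. The range of $G(\alpha)$ is a proper subspace invariant under $H(\alpha)$. With respect to this subspace and its orthogonal complement,
\[
H(t)=\begin{bmatrix}H_{11}(t)&(t-\bar\alpha)N^*\\(t-\alpha)N&H_{22}(t)\end{bmatrix}
\]
for a constant matrix $N$. Let $\Theta(t)=I\oplus\frac{t-\bar\alpha}{t-\alpha}I$. Conjugation by $\Theta$ exchanges $\alpha$ and $\bar\alpha$ in this display, so $\Theta H\Theta^{-1}$ is again a Hermitian pencil with the same characteristic polynomial. The matrix $\Theta G$ is polynomial and intertwines this new pencil with $R$. Its determinant has fewer zeros in the upper half-plane, counted with multiplicity.

After finitely many steps, $H(t)$ is similar to $R(t)$ whenever $\operatorname{Im}t>0$. The nullity is then $m$ at all points of $\cC$ over the upper half-plane. Taking adjoints covers the remaining nonreal points.
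\end{pf}

\begin{pf}[Proof of Theorem \ref{shapes}]
Suppose $K$ is admissible and $n=md+\deg q$ for some $m\ge1$ and cofactor $q$; in particular we may take $q=1$. By Proposition \ref{exist} and Theorem \ref{main}(i), $r_K$ is partly smooth at some $X\in\Mn$ relative to a manifold $\cM\subset\cA_K\setminus\{0\}$. For any $G$ in the relative interior of $\partial r_K(X)$, the proximal operator then maps a neighborhood of $X+G$ into $\cM$ \cite[Theorem 3.4]{LO}. So $K$ occurs in order $n$.

Conversely, suppose $K$ occurs in order $n$. Then $K$ is a field of values. We count dimensions, in the spirit of \cite{BDL}. By Hardt's triviality theorem \cite[Theorem 9.3.2]{BCR}, we can partition $\cB_K$ into finitely many semi-algebraic $C^2$ manifolds $\cS$, over each of which $\dim T_X$ is constant and each family of sets $\{w\in\Gamma:\nu_X(w)\ge j\}$ is topologically trivial. Triviality implies that multiplicities persist along $\cS$ at each of its points. The inputs that $\prox$ maps to positive multiples of elements of $\cS$ form the set
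\[
\{\rho X+G : \rho>0,\ X\in\cS,\ G\in\partial r_K(X)\}.
\]
By (\ref{dimsub}), its dimension is at most $2n^2+\dim\cS-\dim T_X$. One of these sets has positive measure, so for some $\cS$ we have $\dim\cS\ge\dim T_X$. By (\ref{inside}), the tangent space to this $\cS$ at any of its points $X$ is $T_X$. Proposition \ref{obstruction} shows that $K$ is admissible. If $K$ is strictly convex, Corollary \ref{semi} also gives $\det L_X=h^mq$ for a cofactor $q$, so $n=md+\deg q$. This proves both equivalences.

Finally, let $K$ be admissible and strictly convex. Then $\cC$ has no real singular point, so $h(\cdot,y)$ has simple roots for real $y\ne0$. By Rolle's theorem, $\frac1d\,\partial h/\partial\lambda$ is a cofactor of degree $d-1$, and its powers are cofactors too. Every integer at least $(d-1)(d-2)$ is a nonnegative integer combination of $d$ and $d-1$. So $K$ occurs in every order
\[
n\ge d+(d-1)(d-2)=(d-1)^2+1 .
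\]
If $d$ and $\deg q$ were both odd, then $\cC$ would meet the curve $q=0$ in an odd number of points, counted with multiplicity, and one of them would be real. So for odd $d$ every cofactor has even degree, and an even order $n$ requires $m\ge2$.
\end{pf}

The last argument, with Theorem \ref{main}(ii), gives a further contrast with the disk.

\begin{cor}[Parity]
If the convex body $K$ is a strictly convex field of values, $d$ is odd and $n$ is even, then $r_K$ is not partly smooth relative to $\cA_K$ at any nonzero matrix in $\cA_K$.
\end{cor}

\section{Concluding remarks}
The eigenvector hypothesis of Lewis and Overton is equivalent to a rank condition along a complex conic, and their codimension $2n$ is a Riemann--Roch count on that conic. In this form their theorem extends to every admissible body. Our converse is proved only for strictly convex bodies, and only relative to the whole set $\cA_K$. For bodies with flat boundary pieces, we have not determined whether partial smoothness relative to $\cA_K$ forces regularity, or exactly which orders occur. For strictly convex bodies, the orders $n\le(d-1)^2$ are decided by the possible degrees of cofactors, and it would be interesting to read these directly from the real geometry of the curve.

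\end{document}
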